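\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathsf{d}}

\title{When Bigger Is Safer: Dimension-Free Robustness of In-Context Learning for Every Pretraining Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model pretrained to optimality performs in-context learning (ICL) by Bayesian prediction, with the pretraining distribution as its prior. A Wasserstein adversary can move test tasks outside the support of that prior, where density-ratio guarantees say nothing. We prove that the pretraining optimum is nevertheless robust for every prior, provided that a small random fraction of the examples is dropped from the prompt. The square root of its excess log loss is then a Lipschitz function of the task. The constant is explicit and does not depend on the prior, the dimension or the context length. The theorem covers linear regression, nonparametric regression and classification. For regression we also determine what robustness costs. The worst-case number of extra examples is linear in the shift radius $\rho$, and we find the leading constant. A model within $e^{-m}$ of the optimal pretraining loss has a guaranteed safe radius that grows as $\sqrt m$ until $m$ reaches the context length. Finally, the random dropping matters: at a fixed context length the sharp cost of a shift is $\rho^{3/2}$ rather than $\rho^2$, and the optimum can be less safe than a constant predictor.
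\end{abstract}

\section{Introduction}

A sufficiently expressive model pretrained on many tasks learns to predict with the posterior of its pretraining distribution \citep{xie,ma}. This is optimal when test tasks come from the same distribution. \citet{zhang} asked what happens when an adversary moves the test distribution within a Wasserstein ball of radius $\rho$. For Gaussian linear tasks, where the optimum is ridge regression, they proposed that the safe radius grows as the square root of capacity and that the number of extra examples grows as $\rho^2$. They left discrete and heavy-tailed priors, classification, and nonlinear architectures open.

These cases contain the main difficulty. Ridge regression is linear in the labels, so it responds smoothly to a change of task. Under a structured prior the posterior can undergo a phase transition, and an arbitrarily small shift can turn near-perfect prediction into guessing. Existing guarantees avoid this by bounding a density ratio \citep{ma,azizian} or by paying for the Lipschitz constant of the network \citep{liu}. The first approach excludes unseen tasks. The second gives no uniform control as the network grows.

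\noindent\textbf{This work.} We show that a change to the prompt alone is enough. Before prediction, drop each example at a common random rate that never exceeds a budget $\eta$. Then, for every pretraining distribution and every nominal test distribution, the excess log loss of the pretraining optimum satisfies
\[
\sqrt{\text{worst-case risk}}\;\le\;\sqrt{\text{nominal risk}}+\rho\sqrt{1+\frac{4\pi^2}{\eta^2}}
\]
(Theorem~\ref{thm:main}). The learner needs no adversarial training and no knowledge of $\rho$. For regression with $N$ examples we prove three further laws, each with a matching lower bound.
\begin{itemize}
\item \textbf{Capacity helps up to a point.} If the excess pretraining loss is $e^{-m}$, the guaranteed safe radius is proportional to $\sqrt{\min(m/N,1)}$, for any architecture (Corollary~\ref{cor:capacity}).
\item \textbf{The sample tax is linear.} Suppose $N_0$ examples suffice without shift. Keeping the risk below $r^2$ takes $(2+o(1))N_0\rho/r$ more in the worst case, for $\rho\ll r\ll1$. The pretrained predictor achieves this, and no learner does better (Theorem~\ref{thm:tax}).
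\item \textbf{At a fixed length, bigger can be less safe.} Without dropping, the optimum pays an additional $\rho^{3/2}\min(d/N,1)^{1/4}$ in dimension $d$ (Theorem~\ref{thm:fixed}).
\end{itemize}
Complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:related} discusses earlier work and the origin of the tools.

\section{Problem Formulation: Robust ICL under an Arbitrary Prior}

\subsection{In-Context Learning Setup}

Inputs follow a fixed distribution $\mu$. A task $\tau$ specifies a conditional density $p_\tau(y\mid x)$, and tasks form a Polish metric space $(\mathcal T,\dist)$. A prompt $D_n$ consists of $n$ independent examples from one task. We score a predictive density $q$ by twice its excess log loss,
\[
\ell(\tau,q)=2\,\E_{x\sim\mu}\KL\bigl(p_\tau(\cdot\mid x)\,\|\,q(\cdot\mid x)\bigr).
\]
The pretraining distribution $\PP$ is any probability measure on a set $\mathcal T_0\subseteq\mathcal T$. We consider two families.

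\textbf{Regression.} Here $y=\tau(x)+\xi$ with $\xi\sim\NN(0,1)$, so labels are measured in units of the noise. The space $\mathcal T=\mathcal T_0$ is a closed separable subspace of $L^2(\mu)$ of dimension $d\le\infty$, and $\dist(\tau,\tau')=\|\tau-\tau'\|$. Note that $\ell(\tau,p_h)=\|\tau-h\|^2$. The \emph{linear model} has $\mu=\NN(0,I_d)$ and $\tau(x)=x^\top\beta$. In it we identify $\tau$ with $\beta$, and $\dist$ is Euclidean.

\textbf{Classification.} The label set is finite and $\mathcal T$ consists of all conditional distributions. Pretraining tasks satisfy $p_h(y\mid x)\ge e^{-\Lambda}$, while test tasks are unrestricted. We use the spherical Hellinger distance, scaled as
\[
\dist(\tau,\tau')^2=2(2+\Lambda)\,\E_x\arccos^2\Bigl(\sum_y\sqrt{p_\tau(y\mid x)\,p_{\tau'}(y\mid x)}\Bigr).
\]

\subsection{Task Shift and Worst-case Meta-Risk}

For a risk function $L$ on tasks, write $L(\QQ)=\int L\,d\QQ$. Following \citet{zhang}, the worst-case meta-risk around a nominal distribution $\QQ_0$ is
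\[
\RR_\rho[L]=\sup\{L(\QQ):\mathcal W_2(\QQ,\QQ_0)\le\rho\},
\]
where $\mathcal W_2$ is the Wasserstein-2 distance on $(\mathcal T,\dist)$. The supports of $\QQ$ and $\PP$ may be disjoint.

\subsection{The Pretrained Predictor and Assumptions}

The pretraining log loss is minimized by the posterior predictive $q_D=\int p_h\,\PP(dh\mid D)$. In regression, the squared loss is minimized by the posterior mean $f_D=\int h\,\PP(dh\mid D)$. Their risks on a task $\tau$ are
\[
L_n(\tau)=\E\,\ell(\tau,q_{D_n}),\qquad S_n(\tau)=\E\|f_{D_n}-\tau\|^2,
\]
with $D_n$ drawn from $\tau$. By optimality, $L_n(\PP)$ and $S_n(\PP)$ are nonincreasing in $n$. This can fail under other task distributions.

These optima are the large-capacity limit of pretraining. For uniformly bounded regression priors on Euclidean inputs, \citet{ma} prove that softmax Transformers approximate $f_D$ arbitrarily well in mean square. Corollary~\ref{cor:capacity} treats models that are only close to the optimum.

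\begin{assumption}\label{ass}
(a) For every mixture $q=\int p_h\,\nu(dh)$ of tasks in $\mathcal T_0$, the function $\tau\mapsto\sqrt{\ell(\tau,q)}$ is $1$-Lipschitz. (b) Any two tasks are joined by a geodesic in $\mathcal T$.
\end{assumption}

Part (a) concerns a fixed prediction and one test example. It places no restriction on $\PP$, or on how the posterior reacts to its prompt.

For squared loss we need a bound on the pretraining tasks. A regression prior is \emph{$B$-bounded} if either $|h(x)|\le B$ for all $x$ and $\PP$-almost all $h$, or the model is linear and $\|h\|\le B$ for $\PP$-almost all $h$. Test tasks are never assumed bounded.

\section{Theoretical Analysis: Robustness Guarantees for Every Prior}

\subsection{Preliminaries and Lemmas}

\begin{lemma}[One-Example Geometry]\label{lem:geometry}
Regression and classification satisfy Assumption~\ref{ass}.
\end{lemma}

\begin{lemma}[Log Loss and Squared Loss]\label{lem:square}
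In regression, $L_n(\PP)\le S_n(\PP)$ whenever $\PP$ has a finite second moment. If $\PP$ is $B$-bounded, then $S_n(\tau)\le(1+7B^2)L_n(\tau)$ for every task $\tau$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{definition}[Example Dropout]
Fix $N$ and $\eta>0$. Draw $U\in[0,\eta]$ with density $\frac2\eta\sin^2(\pi u/\eta)$, and keep each of the $N$ examples independently with probability $e^{-U}$. If $K$ examples remain, we write $\bar L(\tau)=\E L_K(\tau)$ and $\bar S(\tau)=\E S_K(\tau)$.
\end{definition}

The nominal cost is that of a slightly shorter prompt, since for every $N_0$
\[
\bar L(\PP)\le L_{N_0}(\PP)+L_0(\PP)\Pr\{\mathrm{Bin}(N,e^{-\eta})<N_0\}.
\]

\subsection{Main Theorem: A Universal Bound on Worst-case Meta-Risk}

\textbf{Preview.} Changing the task changes every example in the prompt, and the effect on a single prediction can be abrupt. The loss summed over all positions is better behaved, because it does not depend on the order of the examples. Any example that we replace can be treated as the last one, where it affects no prediction. A smooth random length lets us pass from this summed loss back to the loss near the end of the prompt.

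\begin{theorem}[Universal Lipschitz Law]\label{thm:main}
Let Assumption~\ref{ass} hold and put $\kappa_\eta=\sqrt{1+4\pi^2/\eta^2}$. For every pretraining distribution $\PP$, every $N$, and all tasks $\tau,\tau'$,
\begin{equation}\label{eq:lip}
\Bigl|\sqrt{\bar L(\tau)}-\sqrt{\bar L(\tau')}\Bigr|\le\kappa_\eta\,\dist(\tau,\tau').
\end{equation}
Consequently, for every nominal distribution $\QQ_0$ and every $\rho\ge0$,
\begin{equation}\label{eq:main}
\RR_\rho[\bar L]\le\Bigl(\sqrt{\bar L(\QQ_0)}+\kappa_\eta\rho\Bigr)^2.
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch.} Keep examples with probability $p$, and draw each from $\tau'$ rather than $\tau$ with probability $t$. The $p$-derivative of the normalized cumulative loss is the current risk. By exchangeability, the $t$-derivative is controlled by the square root of that same risk. Integrating by parts in $p$ gives a closed differential inequality in $t$. See Appendix~\ref{app:main}.

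By convexity of the loss, the bound \eqref{eq:main} also holds for the deterministic predictor that averages $q_D$ over the dropout.

\subsection{Corollaries: Capacity and Label Flipping}

We measure the capacity of a model by the accuracy it reaches in pretraining. Let $\hat f$ map prompts to functions of $L^2(\mu)$ norm at most $B$, and let $\hat S$ be its squared risk under example dropout. We say that $\hat f$ has \emph{capacity level} $m\ge2$ if $\hat S(\PP)-\bar S(\PP)\le B^2e^{-m}$.

\begin{corollary}[Safe Radius at Finite Capacity]\label{cor:capacity}
Let $\QQ_0=\PP$ be a $B$-bounded regression prior. Every model of capacity level $m$ satisfies
\[
\sqrt{\RR_\rho[\hat S]}\le\sqrt{1+7B^2}\Bigl(\sqrt{\bar S(\PP)}+\kappa_\eta\rho\Bigr)+2B\rho\sqrt{\frac Nm}+Be^{-m/4}.
\]
Conversely, for $\eta=1$ and all $N\ge1$, $m\ge2$, there are a prior with $\bar S(\PP)=0$ and a model of capacity level $m$ such that, for all $\rho$,
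\[
\RR_\rho[\hat S]\ge\max\Bigl\{\rho^2,\ \frac{B^2}{10}\min\Bigl(1,\frac{N\rho^2}{16m}\Bigr)\Bigr\}.
\]
\end{corollary}

\noindent\textit{Interpretation.} Take $B=\eta=1$ and a risk tolerance $\epsilon<1/10$ that exceeds a large constant times $\bar S(\PP)+e^{-m/2}$. The largest radius that the capacity level guarantees is then
\[
\rho_{\max}\asymp\sqrt{\epsilon\,\min(m/N,1)}.
\]
So a square-root law holds for every architecture, with the logarithm of the inverse excess loss in place of the head dimension. It saturates at $m\asymp N$.

\begin{corollary}[Label Flipping]\label{cor:flip}
In classification, suppose each demonstration label is corrupted independently with probability $\alpha$, by any rule that depends on the task and on that example. Let $D'$ be the corrupted prompt after dropout. For every prior and every task $\tau$, the loss on clean queries satisfies
\[
\sqrt{\E\,\ell(\tau,q_{D'})}\le\sqrt{\bar L(\tau)}+(\kappa_\eta+1)\sqrt{2(2+\Lambda)}\,\arcsin\sqrt\alpha .
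\]
\end{corollary}

\noindent\textit{Interpretation.} \citet{zhang} use label flipping as an informal stand-in for a Wasserstein shift. In the Hellinger geometry, random flipping is such a shift.

\subsection{Sharpness: Sample Tax and Fixed Context Length}

In this subsection the tasks are regression tasks and $\QQ_0=\PP$. We first ask how many extra examples a shift requires.

\begin{theorem}[Sharp Sample Tax]\label{thm:tax}
Let $\rho>0$.
\begin{enumerate}
\item[(a)] Let $\PP$ have a finite second moment, and let $N_0\ge1$ and $T=N-N_0\ge3$. There is an integer $N_1\in(N_0,N)$, depending only on $N,N_0,\rho$ and $L_{N_0}(\PP)$, with the following property. Run on a prefix of uniformly random length in $\{N_1,\dots,N-1\}$, the pretrained predictor has worst-case log risk at most
\[
\frac{T}{T-2}\Bigl(\sqrt{L_{N_0}(\PP)}+\frac{N+N_0}{N-N_0}\,\rho\Bigr)^2 .
\]
\item[(b)] Fix $r>0$ and $1\le\lambda<\log(1+(r+\rho)^2)/\log(1+r^2)$. As $N_0\to\infty$, there are $(r+\rho)$-bounded priors in the linear model with $L_{N_0}(\PP)\le S_{N_0}(\PP)\to0$ for which the following holds. Every learner that uses at most $\lambda N_0$ examples has worst-case squared risk at least $r^2-o(1)$ and worst-case log risk at least $r^2/(1+7r^2)-o(1)$.
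\end{enumerate}
\end{theorem}

\noindent\textit{Interpretation.} Let $N_0\to\infty$ with vanishing nominal risk. By (a), the ratio $N/N_0=(r+\rho)/(r-\rho)$ suffices for log risk $r^2$. As $r\to0$ and $\rho/r\to0$, this ratio and the threshold in (b) both equal $1+(2+o(1))\rho/r$. Over general priors the tax is therefore linear in $\rho$, and adversarial training cannot improve its worst-case leading constant. Letting $r\to0$ in (b) also shows that no constant below $1/(e^{\eta/2}-1)$ can replace $\kappa_\eta$ in \eqref{eq:main}. Thus $\kappa_\eta$ is optimal within a factor $\pi+o(1)$ as $\eta\to0$.

We next ask whether extra examples suffice without a random length.

\begin{theorem}[The $3/2$ Law at Fixed Length]\label{thm:fixed}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\PP$ be $B$-bounded and $N\ge2N_0\ge2$. For a constant $C_B$ that depends only on $B$,
\[
\RR_\rho[S_N]\le C_B\Bigl(S_{N_0}(\PP)+\rho^2+\rho^{3/2}\min(d/N,1)^{1/4}\Bigr).
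\]
\item[(b)] There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1]$ and $0<\rho\le c\sqrt\gamma$. For all large $N$, the linear model with $d=\lceil\gamma N\rceil$ has a $1$-bounded prior of total variance at most $1/N$, and a length $n\in[N/2,N]$, such that
\[
\RR_\rho[S_n]\ge c\,\rho^{3/2}\gamma^{1/4}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Interpretation.} In (b) the nominal risk is at most $1/N$ at every length, so both exponents in the last term of (a) are sharp. (For $\rho>c\sqrt\gamma$ that term is $O(\rho^2)$.) The model that ignores its prompt and outputs the prior mean has worst-case risk at most $(\rho+N^{-1/2})^2$. For small $\rho$ it beats the pretraining optimum by an arbitrarily large factor.

The same failure affects every sequence of models whose pretraining loss at length $n$ tends to the optimum. Their predictions converge to $f_D$ in probability under $\PP$. They also do so under $\QQ$, because the prompt laws are mutually absolute continuous, and Fatou's lemma then applies.

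\subsection{Comparison with Density-Ratio and Cumulative-Regret Frameworks}

The shifts in both lower bounds put mass outside the support of $\PP$. Their $\chi^2$-divergence is infinite, so the bound of \citet{ma} does not apply to them. Classical regret bounds for Bayes mixtures do apply \citep{barron,haussler}, but they control the average of $L_n$ over all $n<N$. That average includes the whole learning phase. For the prior in Theorem~\ref{thm:tax}(b) it stays bounded away from zero whenever $N=O(N_0)$, even with no shift, although $L_{N_0}(\PP)\to0$. Theorem~\ref{thm:main} compares with the risk after learning has taken place, and it does so with leading constant one.

\section{Discussion}

\subsection{Summary of Findings}

Capacity, extra examples and random length have separate roles. Capacity makes the model agree with the posterior on prompts that are exponentially rare in pretraining. Extra examples replace the signal that the adversary removes. A random length prevents the adversary from concentrating the cumulative regret of the model near one chosen position.

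\subsection{Limitations and Future Work}

Our results are theoretical and concern models at or near the pretraining optimum. We do not bound the number of parameters or tasks needed to reach a given capacity level. The proof of Theorem~\ref{thm:main} uses exchangeability, which real language models satisfy at best approximately. The adversary chooses the task distribution. It does not shift the inputs or edit the prompt after inspecting all of it.

The leading constant one holds for log loss. For squared loss we lose a factor $1+7B^2$, and we have not optimized $C_B$. We do not know the analogue of the exponent $3/2$ for classification.

\section{Conclusion}

After a small random thinning of the prompt, optimally pretrained in-context learners are robust to Wasserstein task shifts for every prior and in every dimension. In regression, the price in examples is linear in the shift, and the guarantee improves with the square root of the capacity level until it saturates. At a fixed context length, approaching the pretraining optimum can make a model less safe.

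\appendix
\numberwithin{equation}{section}

\section{Proofs and Technical Details}\label{app:proofs}

We use the chain rule, convexity and data processing for relative entropy, and the Donsker--Varadhan inequality $\E_Pg\le\KL(P\|Q)+\log\E_Qe^g$. Euclidean norms are written $|\cdot|$.

\subsection{Complete Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\tau,\tau'$ and put $\delta=\dist(\tau,\tau')$.

\paragraph{Step 1: Cumulative loss of a mixed prompt.}
Let $P_\tau$ be the law of one example, and let $\mathbb M_n=\int P_h^{\otimes n}\,\PP(dh)$. Define
\[
F(i,j)=2\,\KL\bigl(P_\tau^{\otimes i}\otimes P_{\tau'}^{\otimes j}\,\big\|\,\mathbb M_{i+j}\bigr).
\]
This is finite. Indeed, Assumption~\ref{ass}(a) gives $\ell(\tau,p_h)\le\dist(\tau,h)^2$ for $h\in\mathcal T_0$. Restricting $\PP$ to a bounded set $E\subseteq\mathcal T_0$ of positive mass and using convexity gives
\[
F(i,j)\le-2\log\PP(E)+\sup_{h\in E}\bigl(i\,\dist(\tau,h)^2+j\,\dist(\tau',h)^2\bigr).
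\]
The measure $\mathbb M_n$ is exchangeable, so the order of the examples does not affect $F$. Let $D$ contain $i$ examples from $\tau$ and $j$ from $\tau'$. Placing one further example last, the chain rule gives
\begin{equation}\label{eq:incr}
F(i+1,j)-F(i,j)=\E\,\ell(\tau,q_D),\qquad F(i,j+1)-F(i,j)=\E\,\ell(\tau',q_D).
\end{equation}
The same random prediction $q_D$ appears in both identities.

\paragraph{Step 2: A differential inequality.}
Fill each of $N+1$ slots independently: with a $\tau$-example with probability $a$, with a $\tau'$-example with probability $b$, and with nothing otherwise. Let $\Phi(a,b)$ be the expectation of $F$ at the resulting counts, divided by $N+1$. It is a polynomial in $(a,b)$. Differentiating one slot at a time and using \eqref{eq:incr},
\[
\partial_a\Phi=A_0:=\E\,\ell(\tau,q_D),\qquad\partial_b\Phi=A_1:=\E\,\ell(\tau',q_D),
\]
where $D$ is now formed from the other $N$ slots. Assumption~\ref{ass}(a) and Minkowski's inequality give $|\sqrt{A_1}-\sqrt{A_0}|\le\delta$. Hence $|A_1-A_0|\le2\delta\sqrt{\min(A_0,A_1)}+\delta^2$.

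Put $\phi(p,t)=\Phi(p(1-t),pt)$ on $[0,1]^2$. Then $\partial_p\phi=(1-t)A_0+tA_1\ge\min(A_0,A_1)$ and $\partial_t\phi=p(A_1-A_0)$. Therefore
\begin{equation}\label{eq:liyau}
|\partial_t\phi|\le p\,\delta\bigl(2\sqrt{\partial_p\phi}+\delta\bigr).
\end{equation}

\paragraph{Step 3: Averaging over the dropout rate.}
Let $\psi(u)=\sqrt{2/\eta}\,\sin(\pi u/\eta)$. The density of $p=e^{-U}$ on $[e^{-\eta},1]$ is $\omega(p)=\psi(-\log p)^2/p$. It vanishes at both endpoints and satisfies $p\omega'/\omega=-1-2\psi'/\psi$. Thus
\[
\int\frac{p^2\omega'(p)^2}{\omega(p)}\,dp=\int_0^\eta(\psi+2\psi')^2\,du=1+\frac{4\pi^2}{\eta^2}=\kappa_\eta^2 .
\]
Define
\[
G(t)=\int\omega\,\partial_p\phi\,dp=-\int\omega'\phi\,dp .
\]
Then $G(0)=\bar L(\tau)$ and $G(1)=\bar L(\tau')$. Differentiate the second expression, and apply \eqref{eq:liyau} and Cauchy--Schwarz:
\[
|G'|\le\delta\int p|\omega'|\bigl(2\sqrt{\partial_p\phi}+\delta\bigr)dp\le\kappa_\eta\delta\bigl(2\sqrt G+\delta\bigr).
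\]

\paragraph{Step 4: Removing the second-order term.}
For $\varepsilon>0$, Cauchy--Schwarz gives $2\sqrt G+\delta\le2\sqrt{1+\varepsilon}\sqrt{G+\delta^2/(4\varepsilon)}$. Integrating over $t\in[0,1]$,
\[
\Bigl|\sqrt{\bar L(\tau')+\delta^2/(4\varepsilon)}-\sqrt{\bar L(\tau)+\delta^2/(4\varepsilon)}\Bigr|\le\kappa_\eta\delta\sqrt{1+\varepsilon}.
\]
Cut a geodesic from $\tau$ to $\tau'$ into $k$ equal pieces, apply this bound to each piece, and add. The right side is unchanged, while $\delta^2/(4\varepsilon)$ becomes $\delta^2/(4\varepsilon k^2)$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:lip}. Minkowski's inequality under an optimal coupling of $\QQ$ and $\QQ_0$ gives \eqref{eq:main}. \qed

\subsection{Proofs of Lemmas~\ref{lem:geometry} and~\ref{lem:square}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
In regression, line segments are geodesics. In classification, move $\sqrt{p_\tau(\cdot\mid x)}$ along a great circle at constant speed for each $x$. This proves (b). For (a) we work at a fixed $x$ and then apply Minkowski's inequality in $L^2(\mu)$.

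\emph{Regression.} Write $q(y\mid x)=\varphi(y)e^{g(y)}$, where $\varphi$ is the standard normal density. The function $g(y)=\log\int e^{yh(x)-h(x)^2/2}\nu(dh)$ is convex and at most $y^2/2$. Put
\[
k(a)=2\,\KL(\NN(a,1)\|q)=a^2-2\,\E g(a+\xi).
\]
By convexity of $g$, we have $0\le k(a+t)\le k(a)+k'(a)t+t^2$ for all $t$. This forces $k'(a)^2\le4k(a)$, and so $k(a+t)\le(\sqrt{k(a)}+|t|)^2$.

\emph{Classification.} We first show that
\begin{equation}\label{eq:scalar}
r\log^2r\le(2+\Lambda)(r\log r-r+1)\qquad(0\le r\le e^\Lambda).
\end{equation}
With $r=e^u$ the claim reads $u^2\le(2+\Lambda)(e^{-u}-1+u)$. For $u\le0$ it follows from the exponential series. For $0\le u\le\Lambda$, the function $(2+u)(e^{-u}-1+u)-u^2$ vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$.

Now let $z_t$, $t\in[0,1]$, be the great-circle path, with speed equal to the angle $\vartheta$ between its endpoints. Put $k(t)=\sum_yz_t^2\log(z_t^2/q)$. Since $\sum_y z_t\dot z_t=0$ and $q\ge e^{-\Lambda}$, Cauchy--Schwarz and \eqref{eq:scalar} give
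\[
|k'|=2\Bigl|\sum_y\dot z_tz_t\log(z_t^2/q)\Bigr|\le2\vartheta\sqrt{(2+\Lambda)k}.
\]
So $\sqrt{2k}$ changes by at most $\vartheta\sqrt{2(2+\Lambda)}$ along the path.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Under $\PP$, the log loss of $q_D$ is at most that of $\NN(f_D(x),1)$. This is the first claim.

For the second, fix a posterior $\nu$ with mean $\bar h$ and predictive $q$. Put $g=(\tau-\bar h)/(1+7B^2)$. Apply Donsker--Varadhan at each $x$ to the function $y\mapsto g(x)(y-\bar h(x))$:
\[
\tfrac12\ell(\tau,q)\ge\langle g,\tau-\bar h\rangle-\tfrac12\|g\|^2-\E_x\log\int e^{g(x)(h-\bar h)(x)}\nu(dh).
\]
If $|h|\le B$ pointwise, Hoeffding's lemma bounds the last expectation by $B^2\|g\|^2/2$. In the linear model, rotate so that $g(x)=\|g\|x_1$, and write $h-\bar h=(u_1,u_\perp)$. Jensen's inequality in the remaining coordinates of $x$, followed by $|u_\perp|\le2B$ and Hoeffding's lemma for $u_1$, bounds that expectation by
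\[
\E\log\int e^{\|g\|u_1x_1^2+\|g\|^2x_1^2|u_\perp|^2/2}\,d\nu\le B^2\|g\|^2\,\E\bigl(\tfrac12x_1^4+2x_1^2\bigr)=\tfrac72B^2\|g\|^2 .
\]
In both cases $\ell(\tau,q)\ge\|\tau-\bar h\|^2/(1+7B^2)$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Put $\Delta(D)=\|\hat f_D-f_D\|^2/(4B^2)\in[0,1]$. Since $f_D$ is the posterior mean, $4B^2\,\E_\PP\Delta=\hat S(\PP)-\bar S(\PP)$, so $\E_\PP\Delta\le e^{-m}/4$. By convexity under an optimal coupling, the relative entropy of the prompt law under $\QQ$ with respect to that under $\PP$ is at most $N\rho^2/2$. Donsker--Varadhan and the bound $e^{m\Delta/2}\le1+e^{m/2}\Delta$ give
\[
\tfrac m2\,\E_\QQ\Delta\le\tfrac12N\rho^2+\tfrac14e^{-m/2}.
\]
Hence $\E_\QQ\|\hat f_D-f_D\|^2\le4B^2N\rho^2/m+B^2e^{-m/2}$. The upper bound follows from Minkowski's inequality, Lemma~\ref{lem:square} and Theorem~\ref{thm:main}.

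For the converse, let the tasks be constant functions and $\PP=\delta_0$. Let $\hat f$ output $-B$ if $K\ge1$ and $\sum_{i\le K}y_i\ge\sqrt{2mK}$, and $0$ otherwise. Under $\PP$ this event has probability at most $e^{-m}$, so $\hat f$ has level $m$. Since $\hat f\le0$, the shift $\QQ=\delta_\rho$ gives risk at least $\rho^2$.

Next, $\E K\ge N/e$ and $K\le N$ imply $\Pr\{K\ge N/8\}\ge1/5$. On the task $b=4\sqrt{m/N}$ the output is therefore $-B$ with probability at least $1/10$. Moving mass $\min(1,\rho^2/b^2)$ from $0$ to $b$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flip}]
The corrupted examples are independent draws from a task $\tau'$ with $p_{\tau'}\ge(1-\alpha)p_\tau$. Thus $\sum_y\sqrt{p_\tau p_{\tau'}}\ge\sqrt{1-\alpha}$, and $\dist(\tau,\tau')\le\sqrt{2(2+\Lambda)}\arcsin\sqrt\alpha$. Lemma~\ref{lem:geometry} gives $\sqrt{\E\,\ell(\tau,q_{D'})}\le\sqrt{\bar L(\tau')}+\dist(\tau,\tau')$. Now apply \eqref{eq:lip}.
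\end{proof}

\subsection{Trading Noise for Examples}\label{app:noise}

The remaining upper bounds vary the noise level. They use one published result \citep{payaro}. \emph{If $\theta\in\mathbb R^n$ has a finite second moment and $Y_i=\sqrt{s_i}\,\theta_i+Z_i$ with independent standard normal $Z_i$, then the mutual information $I(\theta;Y)$ is concave in $(s_1,\dots,s_n)\in[0,\infty)^n$.}

Draw $n$ inputs $X=(x_1,\dots,x_n)$ and write $h_X=(h(x_i))_{i\le n}$. For task distributions $\Pi,\QQ$ with finite second moments, define
\[
H_\Pi(\QQ,s)=\frac2n\,\E_{X,\,\tau\sim\QQ}\,\KL\Bigl(\NN(\tau_X,I_n/s)\,\Big\|\int\NN(h_X,I_n/s)\,\Pi(dh)\Bigr),\qquad I_\QQ(s)=H_\QQ(\QQ,s).
\]
The function $I_\QQ$ is a normalized mutual information, so it is concave. By the chain rule,
\[
nH_\PP(\QQ,1)=F_n(\QQ):=\sum_{j<n}L_j(\QQ).
\]

\begin{lemma}
For $0<s<s'$,
\begin{gather}
0\le H_\Pi(\QQ,s)-I_\QQ(s)\le s\,\mathcal W_2(\QQ,\Pi)^2,\label{eq:mix}\\
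H_\Pi(\QQ,s)\le H_\Pi(\QQ',s')+\frac{ss'}{s'-s}\,\mathcal W_2(\QQ,\QQ')^2.\label{eq:harnack}
\end{gather}
If $1\le N_0<n$ and $s_0=N_0/n$, then
\begin{equation}\label{eq:fresh}
nI_\PP(s_0)\ge F_{N_0}(\PP).
\end{equation}
Moreover, the chords of $I_\PP$ over $[s_0,1]$ and over $[1,s]$, for any $s>1$, have slope at most $L_{N_0}(\PP)$.
\end{lemma}

\begin{proof}
The difference in \eqref{eq:mix} is $2/n$ times the expected relative entropy between the two Gaussian mixtures. Convexity under an optimal coupling bounds it.

For \eqref{eq:harnack}, couple $\tau\sim\QQ$ and $\tau'\sim\QQ'$ optimally and put $t=1/s-1/s'$. In the relative entropy defining $H_\Pi(\QQ',s')$, convolve the first argument with $\NN(\tau_X-\tau'_X,tI_n)$ and the second with $\NN(0,tI_n)$. This produces the relative entropy defining $H_\Pi(\QQ,s)$. By data processing it adds at most $|\tau_X-\tau'_X|^2/(2t)$.

The vector $(s_0,\dots,s_0)$ is the average of the indicator vectors of all $N_0$-subsets, so concavity gives \eqref{eq:fresh}. It follows that
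\[
n\bigl(I_\PP(1)-I_\PP(s_0)\bigr)\le F_n(\PP)-F_{N_0}(\PP)\le(n-N_0)L_{N_0}(\PP).
\]
This bounds the first chord, and concavity bounds the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tax}}

\paragraph{Part (a).}
Put $r_0^2=L_{N_0}(\PP)$ and let $\mathcal W_2(\QQ,\PP)\le\rho$. With $n=N$, inequality \eqref{eq:harnack} and the chord bound give, for every $s>1$,
\[
F_N(\QQ)\le F_N(\PP)+N\Bigl((s-1)r_0^2+\frac{s}{s-1}\rho^2\Bigr).
\]
The infimum of the bracket is $2r_0\rho+\rho^2$. Since $F_N(\PP)\le F_{N_0}(\PP)+Tr_0^2$, we obtain
\[
F_N(\QQ)\le F_{N_0}(\PP)+N(r_0+\rho)^2-N_0r_0^2 .
\]
With $n=N_1>N_0$, inequalities \eqref{eq:fresh} and \eqref{eq:harnack} give
\[
F_{N_0}(\PP)\le N_1I_\PP(N_0/N_1)\le F_{N_1}(\QQ)+\rho^2\Bigl(N_0+\frac{N_0^2}{N_1-N_0}\Bigr).
\]
Set $r=r_0+\rho(N+N_0)/T$ and $a=N_0\rho/r\in(0,T/2)$. Choose $N_1=N_0+\lceil a\rceil$, which is less than $N$. Adding the last two displays,
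\[
\sum_{j=N_1}^{N-1}L_j(\QQ)\le N(r_0+\rho)^2-N_0r_0^2+N_0\rho^2+N_0\rho r=(T-a)r^2 .
\]
The equality is the identity $N(r-r_0-\rho)=N_0(r-r_0+\rho)$ multiplied by $r+r_0+\rho$. The sum has at least $T-a-1$ terms, and $(T-a)/(T-a-1)\le T/(T-2)$.

\paragraph{Part (b).}
Put $R=r+\rho$ and choose constants with
\[
\tfrac\lambda2\log(1+r^2)<c_1<c_2<\tfrac12\log(1+R^2).
\]
Let $d=\lceil e^{c_2N_0}\rceil$. Let $\PP$ be uniform on $\{Re_j\}_{j\le d}$ and $\QQ$ uniform on $\{re_j\}_{j\le d}$. Then $\mathcal W_2(\QQ,\PP)\le\rho$.

Consider $n$ examples under the uniform prior on $\{te_j\}$, and let $j^*$ be the true index. Let $\E_0$ refer to the law in which the labels are independent $\NN(0,1+t^2)$ variables, independent of the inputs. Let $W_j$ be the likelihood ratio of the task $te_j$ to this law. The posterior weights are $\pi_j=W_j/\sum_iW_i$. By the law of large numbers, $n^{-1}\log W_{j^*}\to\frac12\log(1+t^2)$ in probability. For $j\ne j^*$, integrating over the $j$th input coordinate gives $\E W_j=1$.

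For $t=R$ and $n=N_0$, Markov's inequality gives $\sum_{j\ne j^*}W_j\le N_0d$ with probability tending to one. Hence $\pi_{j^*}\to1$ in probability and $S_{N_0}(\PP)\to0$.

For $t=r$ and $n=\lfloor\lambda N_0\rfloor$,
\[
\E\sum_j\pi_j^2=\E\,\pi_{j^*}=\frac1d\sum_j\E_0[W_j\pi_j]\le\Pr\{W_{j^*}>e^{c_1N_0}\}+\frac{e^{c_1N_0}}{d}\longrightarrow0 .
\]
The smallest squared risk of any learner under $\QQ$ is therefore $r^2(1-\E\sum_j\pi_j^2)=r^2-o(1)$. Lemma~\ref{lem:square}, applied with $\QQ$ as the prior, gives the bound for log risk. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(a)}

We may assume $\rho>0$. Let $\mathcal W_2(\QQ,\PP)\le\rho$, and put $\gamma=\min(d/N,1)$ and $r_0^2=L_{N_0}(\PP)\le S_{N_0}(\PP)$. Use the notation of Appendix~\ref{app:noise} with $n=N+1$, so that $s_0\le1/2$.

\paragraph{Step 1: A convex potential.}
Let $\tau\sim\QQ$ and $Z\sim\NN(0,I_n)$, and write $u=h_X-\tau_X$. The function
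\[
\Psi(a,b)=\frac2n\,\E\log\int e^{\,bZ\cdot u-a|u|^2/2}\,\PP(dh)
\]
is convex. We may differentiate it once under the expectation, because $\sup_h|u|$ is square integrable. Let $\langle\cdot\rangle_s$ be the average under the tilted measure at $(a,b)=(s,\sqrt s)$. This measure is the posterior given $\tau_X+Z/\sqrt s$. Define the in-sample error and the posterior variance by
\[
e(s)=\frac1n\E|\langle u\rangle_s|^2,\qquad v(s)=\frac1n\E\langle|u|^2\rangle_s-e(s).
\]
Gaussian integration by parts gives
\[
\nabla\Psi(s,\sqrt s)=\bigl(-e(s)-v(s),\ 2\sqrt s\,v(s)\bigr).
\]
Since $H_\PP(\QQ,s)=-\Psi(s,\sqrt s)$, we get $\partial_sH_\PP(\QQ,s)=e(s)$. The gradient of a convex function is monotone. Apply this to the points $(s,\sqrt s)$ and $(1,1)$ with $s<1$, and divide by $1-\sqrt s$. The result is
\begin{equation}\label{eq:slope}
e(1)-e(s)\le\frac{1-\sqrt s}{1+\sqrt s}\bigl(v(s)+v(1)\bigr).
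\end{equation}

\paragraph{Step 2: The variance is not much larger than the error.}
Given $X$, all vectors $h_X$ and $\tau_X$ lie in a subspace $V$ of dimension $k\le\gamma n$. Let $Y$ be the projection of $\tau_X+Z/\sqrt s$ onto $V$. For $\varepsilon\ge0$, let $g_\varepsilon$ be the density on $V$ of $h_X$, with $h\sim\PP$, plus Gaussian noise of variance $1/((1+\varepsilon)s)$. Expanding the square in this density gives
\[
\frac2n\,\E\log\frac{g_\varepsilon(Y)}{g_0(Y)}
=\frac{\E k}{n}\bigl(\log(1+\varepsilon)-\varepsilon\bigr)+\Psi\bigl((1+\varepsilon)s,(1+\varepsilon)\sqrt s\bigr)-\Psi(s,\sqrt s).
\]
By convexity, the right side is at least $-\gamma\varepsilon^2/2+\varepsilon s\,(v(s)-e(s))$. Let $\mathcal Y$ be the law of $Y$ given $X$. The left side equals $\frac2n\E[\KL(\mathcal Y\|g_0)-\KL(\mathcal Y\|g_\varepsilon)]$, which is at most $s\rho^2$ by \eqref{eq:mix}. Optimizing over $\varepsilon$ gives
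\[
v(s)\le e(s)+\rho\sqrt{2\gamma/s}.
\]
For $s\in[3/4,1]$, the fraction in \eqref{eq:slope} is at most $(1-s)/3\le1/12$. Substituting the variance bound and rearranging,
\begin{equation}\label{eq:nojump}
e(1)\le2e(s)+2(1-s)\rho\sqrt\gamma .
\end{equation}

\paragraph{Step 3: Averaging over a short window.}
Let $0<t\le1/4$. By \eqref{eq:mix} and the concavity of $I_\QQ$,
\[
\int_{1-t}^1e(s)\,ds\le I_\QQ(1)-I_\QQ(1-t)+\rho^2\le4t\bigl(I_\QQ(1)-I_\QQ(\tfrac34)\bigr)+\rho^2 .
\]
By \eqref{eq:mix} and \eqref{eq:harnack},
\[
I_\QQ(1)\le H_\PP(\QQ,1)\le I_\PP(2)+2\rho^2,\qquad I_\PP(s_0)\le H_\QQ(\PP,s_0)\le I_\QQ(\tfrac34)+\tfrac32\rho^2 .
\]
The chord bounds give $I_\PP(2)-I_\PP(s_0)\le2r_0^2$. So the mean of $e$ over $[1-t,1]$ is at most $8r_0^2+14\rho^2+\rho^2/t$. Average \eqref{eq:nojump} over this window and take $t=\min(1/4,\rho^{1/2}\gamma^{-1/4})$:
\begin{equation}\label{eq:insample}
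e(1)\le16r_0^2+36\rho^2+3\rho^{3/2}\gamma^{1/4}.
\end{equation}

\paragraph{Step 4: From in-sample error to a new query.}
Fix $\tau$ and the posterior $\nu$ after the first $N$ examples, and let $\bar h$ be its mean. For an input $x$, write $a=h(x)-\tau(x)$ and
\[
w(\xi)=\int e^{\xi a-a^2/2}\,\nu(dh),\qquad J_x=\E_\xi\bigl[(w'/w)^2\bigr],\qquad J=\E_xJ_x .
\]
The last coordinate of $\langle u\rangle_1$ is $w'/w$ evaluated at $(x_n,Z_n)$. By symmetry among the coordinates, $e(1)=\E J$. Couple $\tau$ optimally with $\tau_0\sim\PP$. By \eqref{eq:insample}, it suffices to prove
\begin{equation}\label{eq:transfer}
\|\bar h-\tau\|^2\le C_BJ+9\|\tau-\tau_0\|^2 .
\end{equation}

\emph{Pointwise bounded priors.} If $|\tau(x)|>2B$, then
\[
|\bar h(x)-\tau(x)|\le|\tau(x)|+B\le3\bigl(|\tau(x)|-B\bigr)\le3|\tau(x)-\tau_0(x)|.
\]
Otherwise $|a|\le3B$, so $\E_\xi w^2=\iint e^{aa'}d\nu\,d\nu\le e^{9B^2}$. Since $\bar h(x)-\tau(x)=\E_\xi w'$, Cauchy--Schwarz bounds its square by $e^{9B^2}J_x$. This proves \eqref{eq:transfer}.

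\emph{Linear model.} If $\|\tau\|>2B$, use the first argument above with norms. Otherwise $\|h-\tau\|\le3B$, and we put $\Sigma=\int\|h-\tau\|^2d\nu\le9B^2$. We use the two facts
\[
w(\xi)\le e^{\xi^2/2},\qquad\E_\xi e^{-(\xi-a)^2/2}=2^{-1/2}e^{-a^2/4}.
\]
Together with integration by parts, they give
\[
2^{-1/2}\int a^2e^{-a^2/4}d\nu=\E_\xi\bigl[e^{-\xi^2/2}w''\bigr]\le\E_\xi\frac{w''}{w}=\E_\xi\frac{\xi w'}{w}+J_x\le\sqrt{J_x}+J_x .
\]
For $a\sim\NN(0,\sigma^2)$ we have $\E\,a^2e^{-a^2/4}=\sigma^2(1+\sigma^2/2)^{-3/2}$. Averaging over $x$ therefore yields $\Sigma\le C_B(\sqrt J+J)$. Since also $\Sigma\le9B^2$, we get $\Sigma\le C_B\sqrt J$ with a larger constant. The same two facts give
\[
2^{-1/2}\Bigl|\int ae^{-a^2/4}d\nu\Bigr|=\bigl|\E_\xi[e^{-\xi^2/2}w']\bigr|\le\sqrt{J_x}.
\]
As $|a|(1-e^{-a^2/4})\le a^2/2$, it follows that $|x^\top(\bar h-\tau)|\le\sqrt{2J_x}+\frac12\int a^2d\nu$. Averaging over $x$ gives $\sqrt{2/\pi}\,\|\bar h-\tau\|\le\sqrt{2J}+\Sigma/2$, which proves \eqref{eq:transfer}. \qed

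\subsection{Proof of Theorem~\ref{thm:fixed}(b)}

\noindent\textbf{Proof intuition.} The prior has one common task and a cloud of rare ones. On short prompts the cloud, taken as a whole, imitates the shifted task. At a critical length it stops doing so, and most of the regret is paid within a narrow range of lengths.

\paragraph{Step 1: The prior.}
Put
\[
R=\tfrac12\rho^{1/2}\gamma^{1/4},\qquad\theta=\rho/R,\qquad M=\bigl\lceil e^{(1-3\theta)NR^2/2}\bigr\rceil,\qquad n_1=\lceil(1-4\theta)N\rceil .
\]
Then $R^4=\gamma\rho^2/16$. Taking $c$ small makes $\theta$ and $R^2/\gamma$ smaller than any prescribed absolute constant. In particular $n_1\ge N/2$.

Draw $b_1,\dots,b_M$ independently from $\NN(0,R^2I_d/d)$ conditioned on $R\le|b|\le2R$, and set
\[
\PP=\Bigl(1-\frac1N\Bigr)\delta_{\rho e_1}+\frac1{NM}\sum_{j}\delta_{b_j}.
\]
This prior is $2R$-bounded and has total variance at most $9R^2/N\le1/N$. Moving the large atom to $0$ is a shift of size at most $\rho$. Hence $\RR_\rho[S_n]\ge S_n(0)/2$.

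Under the task $0$, the labels form a standard normal vector $\xi$ independent of the design matrix $X$. For the first $n$ examples, define
\[
\mathcal E_n(b)=e^{\xi^\top Xb-|Xb|^2/2},\qquad Z_n=\frac1M\sum_j\mathcal E_n(b_j),\qquad W_n=\Bigl(1-\frac1N\Bigr)\mathcal E_n(\rho e_1)+\frac{Z_n}N .
\]
Averaged over the $b_j$, the cumulative loss $\sum_{i<n}L_i(0)$ equals $F_n:=-2\,\E\log W_n$. We have $\E(\log W_n)_+\le\E W_n=1$. We also have $-\log W_n\le\log2-\log\mathcal E_n(\rho e_1)$, and the right side has $L^2$ norm $O(N)$. So bounds on $N^{-1}\log W_n$ that hold with probability tending to one carry over to its expectation. All limits below are as $N\to\infty$.

\paragraph{Step 2: The cumulative loss is large at length $N$.}
A Gaussian integral gives $\E\,\mathcal E_N(b)^{1-\theta}=(1+\theta(1-\theta)|b|^2)^{-N/2}$. Since $z\mapsto z^{1-\theta}$ is subadditive and $|b_j|\ge R$,
\[
\E Z_N^{1-\theta}\le M^\theta\bigl(1+\theta(1-\theta)R^2\bigr)^{-N/2}\le2\exp\bigl(-N\theta^2R^2+\tfrac14N\theta^2R^4\bigr)\le2e^{-3N\rho^2/4}.
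\]
By Markov's inequality, $Z_N\le e^{-N\rho^2/2}$ with probability tending to one. Also $N^{-1}\log\mathcal E_N(\rho e_1)\to-\rho^2/2$. Therefore $\liminf F_N/N\ge\rho^2$.

\paragraph{Step 3: It is small at length $n_1$.}
Let $n=n_1$. Put $z=(R^2/d)X^\top\xi$ and $\tilde b=z+g$, where $g\sim\NN(0,R^2I_d/d)$ is independent. The following estimates hold in probability.

First, $|X^\top\xi|^2/(nd)\to1$. Hence $\xi^\top Xz=nR^2+o(N)$ and $|z|^2\to(1-4\theta)\rho^2/16$. The standard bound $\|X\|_{\mathrm{op}}\le\sqrt n+\sqrt d+o(\sqrt N)$ then gives $|Xz|^2\le5N\rho^2/16$. Next, $|g|^2\to R^2$ and $|Xg|^2=nR^2+o(N)$. Finally, given $(X,\xi)$, the variables $\xi^\top Xg$, $(Xz)^\top Xg$ and $d\,z^\top g$ are centered Gaussians of variance $O(N)$, so they are $o(N)$.

Fix $0<\varepsilon<\theta R^2/2$. Let $\mathcal A$ be the set of $b$ with $R\le|b|\le2R$ and
\[
\log\mathcal E_n(b)\ge\frac{nR^2}2-\frac{5N\rho^2}{32}-\varepsilon N,\qquad\frac d{R^2}\Bigl(z^\top b-\frac{|z|^2}2\Bigr)\le\frac{nR^2}2+\varepsilon N .
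\]
The estimates above show that $\Pr\{\tilde b\in\mathcal A\}\to1$. So, with probability tending to one, $\Pr\{\tilde b\in\mathcal A\mid X,\xi\}\ge1/2$.

The left side of the second condition is the log density ratio of $\tilde b$ to $g$. Conditioning $g$ on the shell can only increase the probability of $\mathcal A$. Thus, for such $(X,\xi)$, the $b_j$ fall in $\mathcal A$ independently with probability $\pi\ge\frac12e^{-nR^2/2-\varepsilon N}$. Our choice of $\varepsilon$ gives $M\pi\to\infty$, so at least $M\pi/2$ of them do, with probability tending to one. On this event
\[
\log Z_n\ge-\tfrac5{32}N\rho^2-2\varepsilon N-\log4 .
\]
Since $W_n\ge Z_n/N$ and $\varepsilon$ is arbitrarily small, $\limsup F_{n_1}/N\le5\rho^2/16$.

\paragraph{Step 4: One length has large squared risk.}
For large $N$, Steps 2 and 3 give $F_N-F_{n_1}\ge N\rho^2/2$. This difference is a sum of at most $4\theta N$ terms. Hence there are $n\in[n_1,N)$ and a realization of the $b_j$ with
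\[
L_n(0)\ge\frac{\rho^2}{8\theta}=\frac{\rho R}8 .
\]
It remains to pass to squared loss. Let $\nu$ be any distribution on $\{|b|\le2R\}$, with mean $\bar b$ and predictive $q$. Put $a=x^\top b$ and $w=\int e^{\xi a-a^2/2}d\nu$. For $R$ below an absolute constant, Taylor's theorem and Gaussian integrability give, with norms taken over $(x,\xi)$ and $C$ absolute,
\[
\|e^{\xi a-a^2/2}-1-\xi a\|_4\le CR^2,\qquad\|e^{-\xi a+a^2/2}\|_2\le C .
\]
Averaging over $\nu$ gives $\|w-1\|_4\le C(|\bar b|+R^2)$, and Jensen's inequality gives $\|1/w\|_2\le C$. Since $\E w=1$ and $w-1-\log w\le(w-1)^2/w$,
\[
\ell(0,q)=2\,\E[w-1-\log w]\le2\|w-1\|_4^2\,\|1/w\|_2\le C'\bigl(|\bar b|^2+R^4\bigr).
\]
Therefore $S_n(0)\ge\rho R/(8C')-R^4$. As $R^4\le\rho^2=\theta\rho R$, for small $\theta$ this is at least $\rho R/(16C')=\rho^{3/2}\gamma^{1/4}/(32C')$. \qed

\section{Related Work}\label{app:related}

This paper draws on three lines of research: robustness of ICL, stability of Bayesian prediction, and information theory.

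The Wasserstein meta-risk, the safe radius and the sample tax come from \citet{zhang}. Their analysis identifies one linear-attention layer with ridge regression. Such a layer is polynomial in its prompt and ridge regression is not, so we read this as an idealization and study the pretraining optimum directly. We use none of their bounds. \citet{ma} prove optimal rates over $\chi^2$-balls for Besov and multi-index priors. The split in Corollary~\ref{cor:capacity}, into the risk of the posterior and the distance to it, follows their approach. \citet{azizian} treat general priors with a bounded density ratio. \citet{liu} give a Wasserstein task-shift bound for Lipschitz predictors, and \citet{wakayama} give a Wasserstein stability bound for input shift. In both, the constants depend on the network.

Cumulative regret of Bayes mixtures is classical \citep{barron,haussler}, and \citet{ye} apply it to ICL with a misspecified prior. \citet{simchowitz} bound the effect of prior misspecification in total variation. \citet{sprungk} proves local Lipschitz stability of posteriors, with constants that deteriorate as the posterior concentrates. Wasserstein continuity of entropy, mutual information and minimum mean-square error under Gaussian noise is studied by \citet{wu}, \citet{polyanskiy} and \citet{barbier}, with constants that involve moments of the signal. We know of no earlier bound on the end-of-prompt risk of a Bayes predictor under Wasserstein shift that is uniform over priors, dimensions and sample sizes.

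Several ideas in the proofs are borrowed. Interpolation between two observation channels appears in \citet{barbier}, and smoothing by a random observation rate in \citet{montanari}. Inequality \eqref{eq:liyau} is analogous to the gradient estimate of \citet{liyau}. Step 3 of the main proof follows the pattern of the van Trees inequality \citep{gill}, including its usual squared-sine density. Inequality \eqref{eq:harnack} is the shift-reduction argument of \citet{feldman}, and the identity $\partial_sH=e$ is a form of the mismatched-estimation formula of \citet{verdu}. Theorem~\ref{thm:tax}(b) uses random coding for the Gaussian channel and its strong converse, known in estimation as the all-or-nothing phenomenon \citep{nilesweed}. The cloud in Theorem~\ref{thm:fixed}(b) is a random energy model \citep{derrida}. A related failure of exponential weights at low temperature was found by \citet{lecue}.

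\end{document}
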